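\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hatf}{hat}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Asymmetric Piecewise Affine Neighbourhood Balancing Games\\ Are PPAD-Complete on Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonatomic neighbourhood balancing game, one population spreads over the vertices of a graph, and the cost of a vertex depends on its own mass and on the masses of its neighbours. We prove that computing an exact equilibrium is PPAD-complete already when the graph is a path. The vertex-cost functions are non-decreasing with at most three affine pieces, the influences between neighbours are linear, nonnegative and not necessarily symmetric, and the data are written in binary. We deduce PPAD-completeness for affine, not necessarily symmetric, games on trees of maximum degree four. Linear games on forests, by contrast, are solvable in polynomial time. The main tool is a simulation of two-dimensional fixed-point problems by short products of area-preserving shears of the plane.
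\end{abstract}

\section{Introduction}

A long train is waiting at the platform, and every passenger must pick a carriage. A crowded carriage is unpleasant. So is the carriage next to it, since noise passes through the doors, perhaps more easily towards the rear than towards the front. There is always a way to spread the passengers so that nobody wants to change carriage. Can the railway company compute one?

The task looks easy. There is a single kind of passenger, each carriage is described by one number, and it affects only the two carriages it touches. We show that the task is nevertheless as hard as computing a Nash equilibrium of an arbitrary two-player game.

\subsection{Our model}

We work with the \emph{Neighbourhood Balancing Games} (NBGs) of Auger, Cohen and Lobstein~\cite{ACL}. These authors set out to understand the existence, structure and computational tractability of equilibria in terms of the graph of influences. Their main test case is the path, on which the cost of vertex $i$ under a mass distribution $\x$ is
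\begin{equation}\label{eq:path}
C_i(\x)=f_i(x_i)+\alpha_{i-1,i}\,x_{i-1}+\alpha_{i+1,i}\,x_{i+1}.
\end{equation}
All numbers in an instance are rational and written in binary.

\begin{theorem}\label{th:path}
Computing an exact equilibrium of an NBG with costs~\eqref{eq:path} is PPAD-complete, where the $f_i$ are positive, continuous and non-decreasing with at most three affine pieces, and the coefficients $\alpha_{j,i}$ are nonnegative and not necessarily symmetric. Hardness holds even for games in which every equilibrium puts positive mass on every vertex.
\end{theorem}

For piecewise affine costs, paths are therefore as hard as arbitrary graphs. On trees we can also say at which level of the hierarchy of costs in~\cite{ACL} the hardness stops.

\begin{theorem}\label{th:tree}
Consider NBGs that are not necessarily symmetric.
\begin{enumerate}
\item[(a)] Computing an exact equilibrium of an affine NBG is PPAD-complete on trees of maximum degree four.
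\item[(b)] An exact equilibrium of a linear NBG on a forest can be computed in polynomial time.
\end{enumerate}
\end{theorem}

Part (b) is a short consequence of a theorem of Del Pia and Khajavirad~\cite{DK}, and is included to mark the boundary. Our reductions use asymmetric influences and numbers of exponential magnitude. They do not settle symmetric games on paths, affine games on paths, or equilibria of inverse-polynomial accuracy.

\subsection{State of the art}

It is proved in~\cite{ACL} that continuous NBGs have equilibria, and that deciding the existence of a \emph{strong} equilibrium is NP-complete for affine games on general digraphs. For uniform games on paths, the same paper sketches an algorithm that may have to search through exponentially many supports.

On unrestricted graphs the complexity follows from results on bimatrix games, because equilibria of a linear NBG are the symmetric equilibria of a symmetric two-player game. The problem is PPAD-complete~\cite{DGP,CDT}, and CLS-complete when the influences are symmetric~\cite{FGHS,GH}.

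The closest results for acyclic graphs concern games with finitely many players. Elkind, Goldberg and Goldberg~\cite{EGG} solve two-action graphical games on paths in polynomial time, and prove PPAD-hardness for bounded pathwidth. Deligkas, Fearnley and Savani~\cite{DFS} prove PPAD-hardness for polymatrix games on trees with $20$ actions per player, and on paths with $400$ actions per player. There, a vertex has enough actions to store a whole layer of an arithmetic circuit. A vertex of an NBG stores one real number, but the vertices share a mass constraint, so the two models are not directly comparable. Action-graph games, like NBGs, place the graph on the resources. Daskalakis, Schoenebeck, Valiant and Valiant~\cite{DSVV} prove them PPAD-hard on trees when the number of player types is unbounded, and for a single type when the treewidth is unbounded. Theorem~\ref{th:path} has both a single type and a path.

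Our proof borrows several ideas. We use reversible circuits~\cite{Ben}, the encoding of two stacks in a point of the plane~\cite{Moo}, commutators as conjunctions~\cite{Bar}, and averaging over shifted samples~\cite{DGP}. We also insert fast oscillations with a prescribed average, as in convex integration~\cite{Gro}. Approximation of smooth area-preserving maps by products of H\'enon-like maps goes back to Turaev~\cite{Tur}. What we need in addition is a product of \emph{polynomial} length for a map with exponentially many features specified by a circuit. Proposition~\ref{prop:sums} provides it.

\subsection{Outline of the paper}

Section~\ref{sec:model} gives the definitions. When every vertex of a path has the same cost, two consecutive masses determine the next one, so the path acts as a product of shears of the plane. Section~\ref{sec:shears} shows what such products can compute. Section~\ref{sec:fixed} encodes a PPAD-complete problem as a second-order recurrence. Section~\ref{sec:graphs} builds a path whose equilibria all follow this recurrence, and proves the two theorems.

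\section{Neighbourhood Balancing Games (NBGs)}\label{sec:model}

\subsection{Graphical, affine and linear NBGs}

Given a finite set of vertices and a total mass $r>0$, a \emph{mass distribution} is a vector $\x\ge0$ with $\sum_i x_i=r$. Vertex $i$ is \emph{charged} if $x_i>0$. A \emph{graphical} NBG has costs
\[
C_i(\x)=f_i(x_i)+\sum_{j\ne i}\alpha_{j,i}x_j,
\]
where $\alpha_{j,i}\ge0$ and $f_i$ is continuous, non-decreasing and positive on $(0,r]$. We assume that each $f_i$ is piecewise affine and given by the list of its pieces. The game is \emph{affine} if $f_i(x_i)=\alpha_{i,i}x_i+b_i$, \emph{linear} if moreover all $b_i=0$, and \emph{symmetric} if $\alpha_{i,j}=\alpha_{j,i}$ for all $i,j$. In this paper the \emph{underlying graph} is undirected: it joins $i\ne j$ when $\alpha_{i,j}+\alpha_{j,i}>0$.

A mass distribution is an \emph{equilibrium} if there is a number $c$, its \emph{common cost}, such that $C_i(\x)\ge c$ for all $i$, with equality when $i$ is charged. We write $[y]_+=\max(y,0)$.

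\begin{proposition}\label{prop:member}
Computing an exact equilibrium of a piecewise affine graphical NBG is in PPAD.
\end{proposition}

\begin{proof}
Equilibria are the fixed points of $\x\mapsto\Pi(\x-C(\x))$, where $\Pi$ is the Euclidean projection onto the simplex of mass distributions. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are the sorted entries of $y$, then $\Pi(y)_i=[y_i-\theta]_+$ with $\theta=\max_k(y_{(1)}+\dots+y_{(k)}-r)/k$. Using a sorting network, the map is computed by a polynomial-size circuit with gates $+$, $-$, $\max$, $\min$ and multiplication by rational constants. Finding an exact fixed point of such a self-map of a rational polytope is in PPAD~\cite{EY}.
\end{proof}

\subsection{The problem used for the reduction}

We identify $\R^2$ with the complex numbers and write $\ii$ for the imaginary unit. An instance of \textsc{2D-Brouwer} is a Boolean circuit computing a colouring
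\[
\kappa:\{0,\dots,N\}^2\to\{1,\ \ii,\ -1-\ii\},
\]
with $N$ in binary. It satisfies $\kappa(0,q)=1$ for all $q$, $\kappa(p,0)=\ii$ for $p>0$, and $\kappa=-1-\ii$ on the rest of the boundary. The task is to find a \emph{trichromatic square}, that is, a unit square whose corners carry all three colours. Chen and Deng~\cite{CD} proved this problem PPAD-complete; we have only renamed the colours and coordinates.

\section{Shears of the plane}\label{sec:shears}

\subsection{Definition}

We consider maps of the plane, with coordinates $(u,v)$, that depend on a real parameter $t$. Given a function $\phi$, define the vertical and horizontal \emph{shears}
\[
V_\phi(u,v)=(u,\ v+\phi(u,t)),\qquad H_\phi(u,v)=(u+\phi(v,t),\ v).
\]
A \emph{ramp} is a continuous function $\rho:\R\to\R$ with rational data that is affine on a bounded interval and constant on each side of it. A shear is \emph{elementary} if $\phi(y,t)=\rho(y+\gamma t)$ for a ramp $\rho$ and a rational $\gamma$. A \emph{word} is a composition of elementary shears, all with the same $t$. It is \emph{gentle} if all its ramps have slopes in $[-1,1]$ and all its coefficients $\gamma$ are nonzero. The inverse of a gentle word is a gentle word.

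Every object below is computed from an instance of \textsc{2D-Brouwer}, and possibly from further parameters written in binary. ``Polynomial'' refers to the total length of these data, and ``exponential'' means $2^{\mathrm{poly}}$. Statements about a family of maps are meant uniformly, with one algorithm and one polynomial for the whole family.

A map $\Phi(u,v,t)\in\R^2$ is \emph{approximable} if
\begin{itemize}
\item its Lipschitz constant and its value at the origin are at most exponential, and
\item given an integer $R\ge1$ in binary, one can compute in polynomial time a word that differs from $\Phi$ by at most $1/R$ in each coordinate on $[-R,R]^3$.
\end{itemize}

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] If $\phi(y,t)=\psi(y+\gamma t)$ for an explicitly listed continuous piecewise affine $\psi$, then $V_\phi$ and $H_\phi$ coincide on any box with a word computable in polynomial time. So do rational linear maps of determinant $1$, and translations by rational affine functions of $t$.
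\item[(ii)] Approximability is preserved by exchanging the two coordinates, and by rescaling them with nonzero rational factors.
\item[(iii)] A composition of polynomially many approximable maps is approximable.
\item[(iv)] The approximating words can be chosen gentle.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On a bounded interval, $\psi$ is a sum of ramps. A linear map of determinant $1$ is a product of at most four linear shears. The vertical translation by $a+\gamma t$ is $V_{u+a+\gamma t}V_{-u}$, and horizontal translations are similar.

(ii) These changes of coordinates turn words into words.

(iii) Suppose there are $m$ maps, and let $M\ge1$ bound their Lipschitz constants (for the maximum norm) and their values at the origin. An orbit starting in $[-R,R]^3$ stays in the box of radius $(2M)^mR$. Approximate each map with parameter $R'=2(2M)^mR$. By induction, the error after $j\le m$ maps is at most $(2M)^j/R'\le 1/R$, and the approximate orbit stays in $[-R',R']^3$.

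(iv) Let $D(u,v)=(2u,v/2)$. Then
\[
V_{\rho(u+\gamma t)}=D^{-k}\,V_{\tilde\rho(u+2^k\gamma t)}\,D^k,\qquad \tilde\rho(y)=2^{-k}\rho(2^{-k}y).
\]
The slope has been divided by $4^k$, so a polynomial $k$ brings it into $[-1,1]$. Horizontal shears are treated symmetrically. The maps $D^{\pm1}$ are fixed products of linear shears with slopes in $[-1,1]$, and these agree with elementary shears on the exponentially large box containing the orbit. Finally, replace each $\gamma=0$ by an exponentially small positive number. The resulting error is controlled as in (iii).
\end{proof}

We shall nest these rules only a constant number of times, so all sizes remain polynomial.

\subsection{A periodic shear}

Let $\hatf(y)=[1-|y|]_+$ and
\[
\chi(u)=\sum_{w\in\Z}(-1)^w\hatf\bigl(8(u-w)\bigr).
\]
On $[-R,R]$ this function has exponentially many pieces, so Lemma~\ref{lem:rules}(i) does not apply. We fold the plane repeatedly, apply a single bump, and unfold.

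\begin{lemma}\label{lem:fold}
The shear $V_\chi$ is approximable.
\end{lemma}

\begin{proof}
Fix $R$, and translate $u$ by an even integer plus $\frac12$. It then suffices to approximate, on $[0,2^n]\times[-R,R]$ with $2^n\ge R$ and $n=O(\log(R+1))$, the vertical shear by
\[
(-1)^{\lfloor u\rfloor}\,\psi\bigl(\operatorname{dist}(u,2\Z)\bigr),\qquad\text{where }\psi(y)=\hatf(8y-4).
\]
For $1\le k\le n$ let $\tau_k(y)=2^{n-k}-|y-2^{n-k}|$. Each $\tau_k$ preserves the distance to $\Z$ and has its only breakpoint at an integer. On $[0,2^n]$, the composition $\tau_n\cdots\tau_1$ equals $\operatorname{dist}(u,2\Z)$, whose slope is $(-1)^{\lfloor u\rfloor}$.

Put $\eta=1/(16R)$ and $\delta=\eta/(n2^{n+1})$, and define
\[
\Lambda_k(u,v)=\bigl(\tau_k(u)+\delta^kv,\ -u/\delta^k\bigr),\qquad \Lambda=\Lambda_n\cdots\Lambda_1 .
\]
Each $\Lambda_k$ is a shear followed by a linear map of determinant $1$. By Lemma~\ref{lem:rules}(i), $\Lambda^{-1}V_\psi\Lambda$ agrees on our box with a word of polynomial size. We show that it is the required approximation.

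Let $(u_k,v_k)=\Lambda_k\cdots\Lambda_1(u_0,v_0)$ and set $u_{-1}=-v_0$. Then $v_k=-u_{k-1}/\delta^k$ and
\begin{equation}\label{eq:fold}
u_k=\tau_k(u_{k-1})-\delta u_{k-2}\qquad(1\le k\le n).
\end{equation}
Write $\bar u_k=\tau_k\cdots\tau_1(u_0)$. By induction, $|u_k|\le2^{n+1}$ and $|u_k-\bar u_k|\le k\delta2^{n+1}\le\eta$. In particular $|\psi(u_n)-\psi(\bar u_n)|\le8\eta$. If $\psi(u_n)=0$, the point is not moved and the error is at most $8\eta$.

Otherwise $|u_n-\frac12|<\frac18$. For $0\le k\le n$, the point $u_k$ is then at distance at least $\frac38-2\eta\ge\frac14$ from $\Z$, and lies between the same two integers as $\bar u_k$. Let $\sigma_k=\pm1$ be the slope of $\tau_k$ at $u_{k-1}$, so that $\sigma_1\cdots\sigma_n=(-1)^{\lfloor u_0\rfloor}$. Define backwards
\[
e_n=0,\qquad e_{n-1}=\psi(u_n),\qquad e_{k-2}=\sigma_ke_{k-1}-\delta e_k\quad(k=n,\dots,1).
\]
Then $|e_k|\le(1+\delta)^n\le2$, and hence $|e_{-1}-\sigma_1\cdots\sigma_n\psi(u_n)|\le2n\delta\le\eta$.

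Put $u'_k=u_k-\delta^{k+1}e_k$. For $k\ge0$ this moves $u_k$ by at most $2\delta<\frac14$, so no breakpoint is crossed. Substitution shows that $(u'_k)$ also satisfies~\eqref{eq:fold}. This new orbit ends at $(u_n,v_n+\psi(u_n))$. Therefore
\[
\Lambda^{-1}V_\psi\Lambda(u_0,v_0)=(u_0-\delta e_0,\ v_0+e_{-1}),
\]
and the error is at most $9\eta<1/R$.
\end{proof}

\subsection{Shears defined by circuits}

For $z\in\Z^2$, call $z+[-\frac14,\frac14]^2$ the \emph{block} centred at $z$. A shear is \emph{integral} if its function does not depend on $t$ and takes a constant integer value on each interval $[k-\frac14,k+\frac14]$, $k\in\Z$. A product of integral shears permutes $\Z^2$ and translates each block together with its centre. Being a bijection of the plane, it also preserves the set of points lying in no block.

\begin{lemma}\label{lem:stack}
Let $S$ be a set of even integers whose membership problem is decidable in polynomial time. Given $R$, one can compute in polynomial time a word $J$ of integral shears such that, for every integer $w$ with $|w|\le R$,
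\[
J(w,0)\in2\Z\times\{0\}\ \text{ if }w\in S,\qquad J(w,0)\in\Z\times\{1\}\ \text{ if }w\notin S.
\]
\end{lemma}

\begin{proof}
We treat $u$ and $v$ as stacks of bits, with the most significant bit on top. Suppose that $u=2^ad+u'$, where $0\le u'<2^a$, $0\le d<8$ and $0\le v<2^b$ are integers. For a permutation $\sigma$ of $\{0,\dots,7\}$, the two assignments
\[
v\leftarrow v+2^b\sigma(\lfloor u/2^a\rfloor),\qquad u\leftarrow u-2^a\sigma^{-1}(\lfloor v/2^b\rfloor)
\]
produce $(u',\,v+2^b\sigma(d))$. Each uses a step function with at most eight steps, so it is performed by at most eight integral elementary shears. When $\sigma$ is the identity, this word moves up to three top bits of $u$ onto $v$, and its inverse moves them back.

Starting from $v=0$, we can thus apply any $\sigma$ to any three consecutive bits of $u$. We move the higher bits onto $v$ one at a time, move the three bits using $\sigma$, and move everything back. These operations include the exchange of adjacent bits and the gate $(a,b,c)\mapsto(a,b,c\oplus\mathrm{NAND}(a,b))$. They therefore evaluate any Boolean circuit, using one work bit per gate, initially zero, and leaving the input bits in place.

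The word $J$ first adds an even constant to make $w$ nonnegative. Next, with the work bits placed above the input, it writes $1$ in the top bit if $w\notin S$ and $0$ otherwise. Finally it adds this bit to $v$. The parity of $u$ at the end is that of $w$.
\end{proof}

Lemma~\ref{lem:stack} says nothing useful about points between blocks, and the reduction must control every point. We achieve this by conjugating a map that moves only points inside blocks.

Say that $g:\Z\to\Z$ has \emph{computable sums} if $\max|g|$ is at most exponential and $g(p)=A(p+1)-A(p)$ for a polynomial-time computable $A:\Z\to\Z$. Write $\bar g(u)=\sum_pg(p)\hatf(u-p)$ for the linear interpolation of $g$.

\begin{proposition}\label{prop:sums}
If $g$ has computable sums, then $V_{\bar g}$ is approximable.
\end{proposition}

\begin{proof}
Let $\pi(v)$ equal $\frac18$ for $|v|\le\frac18$, vanish for $|v|\ge\frac3{16}$, and be affine in between. For a rational $|\lambda|\le\frac1{16}$, consider the commutator
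\[
K=V_{-\lambda\chi}\,H_{-\pi}\,V_{\lambda\chi}\,H_\pi .
\]
It is approximable by Lemmas~\ref{lem:rules} and~\ref{lem:fold}.

If $|v|\ge\frac14$, both horizontal shears act trivially along the orbit of $(u,v)$. If $\operatorname{dist}(u,\Z)\ge\frac14$, both vertical shears do. In either case $K$ fixes $(u,v)$. So $K$ moves only points of blocks centred on $\Z\times\{0\}$. It maps each such block to itself, because it is a bijection that changes $u$ by at most $\frac18$. On the strip $|v|\le\frac1{16}$, both horizontal shears are translations, and
\[
K(u,v)=\Bigl(u,\ v+\lambda\sum_w(-1)^w\zeta\bigl(8(u-w)\bigr)\Bigr),\qquad \zeta(y)=\hatf(y+1)-\hatf(y).
\]

Take $S$, $R$ and $J$ as in Lemma~\ref{lem:stack}. The map $J^{-1}KJ$ fixes every point lying in no block. For $|w|\le R$, it fixes the block centred at $(w,0)$ pointwise if $w\notin S$. If $w\in S$, it acts on that block as $K$ acts on a block with even centre. Hence on $[-R,R]\times[-\frac1{16},\frac1{16}]$,
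\[
J^{-1}KJ=V_{\lambda\phi_S},\qquad \phi_S(u)=\sum_{w\in S}\zeta\bigl(8(u-w)\bigr).
\]
Given a rational $a$, put $M=16\max(R,|a|)$, take $\lambda=a/M$, and stretch $v$ by the factor $M$. We obtain an approximable map that agrees with $V_{a\phi_S}$ on $[-R,R]^2$. Thus $V_{a\phi_S}$ is approximable.

Now stretch $u$ by $8$ and translate. It follows that the vertical shear by $a\sum_{p\in S'}\zeta(u-p)$ is approximable for every polynomial-time decidable set $S'$ contained in a residue class modulo $16$. Finally,
\[
\bar g(u)=\sum_pA(p)\,\zeta(u-p),
\]
and only indices $|p|\le R+2$ matter on $[-R,R]$. Split this sum according to the residue of $p$, the sign of $A(p)$ and the binary digits of $|A(p)|$. This writes $\bar g$ on $[-R,R]$ as a sum of polynomially many functions of the preceding form. We compose the corresponding shears.
\end{proof}

\section{Fixed points and recurrences}\label{sec:fixed}

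\subsection{A vector field with computable sums}

Proposition~\ref{prop:sums} cannot be applied directly to $\kappa$, since summing $\kappa$ along a row is a counting problem. We therefore turn each colour back and forth along the row, so that the sums cancel and no new zero of the field appears.

Let $\Omega=(2,\ 2+\ii,\ 2+2\ii,\ 1+2\ii,\ 2\ii)$. Define $\omega_1,\dots,\omega_{24}$ to be $\Omega$, followed by fourteen copies of $-1+2\ii$, followed by $\Omega$ reversed. Let $\omega_{24+\ell}$ be the complex conjugate of $\omega_\ell$. Then:
\begin{itemize}
\item $\sum_{\ell=1}^{48}\omega_\ell=0$, $\ \omega_1=\omega_{48}=2$, and $2\le|\omega_\ell|\le2\sqrt2$;
\item all arguments lie in $(-120^\circ,120^\circ)$, and consecutive arguments differ by less than $30^\circ$.
\end{itemize}
Put $P=48N$, and define $g$ on $\{0,\dots,P\}\times\{0,\dots,N\}$ by
\[
g(0,q)=2,\qquad g\bigl(48(p-1)+\ell,\ q\bigr)=\omega_\ell\,\kappa(p,q)\quad(1\le p\le N,\ 1\le\ell\le48).
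\]
Thus $2\le|g|\le4$.

For $(s,t)\in[0,P]\times\R$, let $t'$ be the point of $[0,N]$ nearest to $t$, and let
\[
E(s,t)=\bigl\{g(p,q):\ p\in\{\lfloor s\rfloor,\lceil s\rceil\},\ q\in\{\lfloor t'\rfloor,\lceil t'\rceil\}\bigr\}.
\]
Call $(s,t)$ a \emph{solution} if these grid points come from points of $\kappa$ carrying all three colours. A solution immediately gives a trichromatic square. Let $\mathcal N(s,t)$ be the set of inward normals: it contains $1$ if $s=0$, $-1$ if $s=P$, $\ii$ if $t\le0$, and $-\ii$ if $t\ge N$.

\begin{lemma}\label{lem:sector}
If $(s,t)$ is not a solution, then every element of $\operatorname{conv}E(s,t)+\operatorname{cone}\mathcal N(s,t)$ has modulus greater than $\frac14$.
\end{lemma}

\begin{proof}
It suffices to show that $E\cup\mathcal N$ lies in a sector of opening at most $165^\circ$. Projecting onto its bisector then gives the lower bound $2\cos82.5^\circ>\frac14$.
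\begin{itemize}
\item If $\mathcal N$ is empty, at most two colours occur, at an angle of at most $135^\circ$. The multipliers $\omega_\ell$ add less than $30^\circ$.
\item If $s=0$, then $E=\{2\}$, and $\mathcal N$ is contained in $\{1,\ii\}$ or in $\{1,-\ii\}$.
\item If $s=P$, all arguments lie in $[90^\circ,225^\circ]$ when $t<N$, and in $[180^\circ,270^\circ]$ when $t\ge N$.
\item If $0<s<1$, the vectors are $2,2\ii,\ii$ when $t\le0$, and $2,-2-2\ii,-\ii$ when $t\ge N$.
\item If $1\le s<P$ and $t\notin(0,N)$, a single colour occurs, at an angle of at most $45^\circ$ from the single normal. Each of the at most two elements of $E$ is then less than $165^\circ$ from the normal, and they are less than $30^\circ$ from each other.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:field}
There is a function $F:\R^2\to\mathbb C$ such that $V_{\re F}$ and $V_{\im F}$ are approximable, and $F(s,t)$ is within $\frac1{10}$ of $\operatorname{conv}E(s,t)$ for all $(s,t)\in[0,P]\times\R$.
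\end{lemma}

\begin{proof}
Place the rows of $g$ end to end: let $G(p+(P+1)q)=g(p,q)$, and let $G=0$ at all other integers. Each group of $48$ values coming from one point of $\kappa$ sums to $0$, so each complete row sums to $2$. Hence $\re G$ and $\im G$ have computable sums. So does the staircase $\st(p)=\min(N,[\lfloor p/80\rfloor]_+)$. Define
\[
q_k(t)=\overline{\st}(80t+k),\qquad F(u,t)=\frac1{80}\sum_{k=0}^{79}\bar G\bigl(u+(P+1)q_k(t)\bigr).
\]
For a given $t$, all but at most one of the $q_k(t)$ belong to $\{\lfloor t'\rfloor,\lceil t'\rceil\}$. The corresponding terms of $F(s,t)$ lie in $\operatorname{conv}E(s,t)$. The remaining term causes an error of at most $8/80$.

Let $\Theta_k$ be the translation $u\mapsto u+(P+1)q_k(t)$. The horizontal shear by $(P+1)\,\overline{\st}(\delta v+80t+k)$ is approximable, by Proposition~\ref{prop:sums} and Lemma~\ref{lem:rules}. On $[-R,R]^3$ it differs from $\Theta_k$ by at most $(P+1)\delta R$. Taking $\delta$ exponentially small shows that $\Theta_k$ is approximable, and likewise $\Theta_k^{-1}$. Finally, $V_{\re F}$ is the product of the maps $\Theta_k^{-1}V_{\re\bar G/80}\,\Theta_k$, and the imaginary part is treated in the same way.
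\end{proof}

\subsection{A second-order recurrence}

Let $\clip(y)=\min(P,[y]_+)$.

\begin{proposition}\label{prop:rec}
From $\kappa$ one can compute in polynomial time integers $1\le k<n$, ramps $\rho_1,\dots,\rho_{n-1}$ with slopes in $[-1,1]$, and positive rationals $\gamma_1,\dots,\gamma_{n-1}$ with the following properties. For $(s,t)\in[0,P]\times\R$, define
\begin{equation}\label{eq:rec}
y_0=0,\qquad y_1=s,\qquad y_{j+1}=-y_{j-1}+\rho_j(y_j-\gamma_jt)\quad(1\le j<n).
\end{equation}
\begin{enumerate}
\item[(a)] If $t\le-1$ then $y_n>0$, and if $t\ge N+1$ then $y_n<0$.
\item[(b)] If $y_n=0$ and $s=\clip(-y_k)$, then $(s,t)$ is a solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Take nonempty gentle words $W_1$ and $W_2$ approximating $V_{-u-\re F}$ and $V_{\im F}$ with parameter $R=P+20$. Ramps are bounded, so we can compute $L_0\ge1$ bounding both coordinates of $W_2(s,0)$ for all $s\in[0,P]$ and \emph{all} real $t$. Let $W_3$ be the gentle word, made of two shears, that adds to $v$ the quantity
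\[
\lambda_2=\min\bigl(2L_0,\,[-L_0-u-4L_0t]_+\bigr)-\min\bigl(2L_0,\,[u+4L_0(t-N)-L_0]_+\bigr).
\]
Suppose $|u|\le L_0$. Then $\lambda_2$ can be positive only if $t<0$, and negative only if $t>N$. It equals $2L_0$ for $t\le-1$, and $-2L_0$ for $t\ge N+1$.

Apply the gentle word $W=W_3W_2W_1^{-1}W_1$ to $(s,0)$. Let $a$ be the second coordinate just after $W_1$, and let $b$ be the second coordinate at the end. Since $W_1^{-1}W_1$ is exactly the identity, $b>0$ for $t\le-1$ and $b<0$ for $t\ge N+1$.

Suppose that $b=0$ and $s=\clip(-a)$. Then $-1<t<N+1$, so the approximations apply:
\[
-a=s+\re F(s,t)+\varepsilon_1,\qquad 0=\im F(s,t)+\varepsilon_2+\lambda_2,\qquad |\varepsilon_1|,|\varepsilon_2|\le\tfrac1{20}.
\]
The number $\lambda_1=s+a$ can be positive only if $s=0$, and negative only if $s=P$. Thus $\lambda_1+\ii\lambda_2\in\operatorname{cone}\mathcal N(s,t)$, and $|F(s,t)+\lambda_1+\ii\lambda_2|\le\frac1{10}$. Since $\frac1{10}+\frac1{10}<\frac14$, Lemmas~\ref{lem:sector} and~\ref{lem:field} show that $(s,t)$ is a solution.

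It remains to write $W$ in the form~\eqref{eq:rec}. Consider four consecutive steps of~\eqref{eq:rec}, starting from $(y_{j},y_{j-1})=(u,v)$. Let one step use $(\rho,\gamma)$, and let the other three use the zero ramp with $\gamma=1$. According to the position of the nonzero ramp, $(y_{j+4},y_{j+3})$ equals
\[
\begin{array}{ll}
\text{first: }\ (u,\ v-\rho(u-\gamma t)), & \text{second: }\ (u-\rho(-v-\gamma t),\ v),\\[2pt]
\text{third: }\ (u,\ v+\rho(-u-\gamma t)), & \text{fourth: }\ (u+\rho(v-\gamma t),\ v).
\end{array}
\]
With $\gamma>0$, these four forms cover every shear of a gentle word. Use four steps for each shear of $W$. Let $k$ be four times the length of $W_1$, and $n$ four times the length of $W$. Then $y_k=a$ and $y_n=b$.
\end{proof}

\section{The graphical NBG on acyclic graphs}\label{sec:graphs}

\subsection{The case when the underlying graph is a path}

We now prove Theorem~\ref{th:path}. The path has vertices $0,1,\dots,2n-1$. Up to a constant, the common cost will be $t$. The even vertices will carry the sequence $(y_j)$, and the end of the path will impose $y_n=0$. Vertex $0$ will absorb the remaining mass, which imposes $s=\clip(-y_k)$. The main point is to exclude equilibria with uncharged vertices, as these need not follow the recurrence.

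\paragraph{A reference sequence.}
Take the data of Proposition~\ref{prop:rec}. Put $\gamma_0=\gamma_n=0$ and $\Gamma=1+2\max_j\gamma_j$. For the vertices $1,\dots,2n-1$, define
\[
\begin{array}{lll}
h_{2j-1}(\xi)=\xi, & \beta_{2j-1}=\Gamma-\gamma_{j-1}-\gamma_j, & d_{2j-1}=\Gamma,\\[2pt]
h_{2j}(\xi)=2\xi+\rho_j(\xi),\quad & \beta_{2j}=2(\Gamma-\gamma_j),\quad & d_{2j}=\gamma_j .
\end{array}
\]
All $\beta_i$ and $d_i$ are positive, and each $h_i$ is increasing with at most three pieces. For $(s,t)\in[0,P]\times\R$, let
\[
\xi^*_{2j}=y_j-\gamma_jt\quad(0\le j\le n),\qquad \xi^*_{2j-1}=\Gamma t-y_{j-1}-y_j\quad(1\le j\le n).
\]
Then $\xi^*_0=0$ and $\xi^*_{2n}=y_n$, and~\eqref{eq:rec} gives
\begin{equation}\label{eq:ref}
s+\xi^*_1=\Gamma t,\qquad \xi^*_{i-1}+h_i(\xi^*_i)+\xi^*_{i+1}=\beta_it\quad(1\le i<2n).
\end{equation}
The number $L=P+\sum_j\max|\rho_j|$ bounds every $|y_j|$, whatever $s$ and $t$ are. Choose $T\ge2N+2$ with $d_iT\ge8L$ for all $i$. Then
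\begin{equation}\label{eq:drift}
\bigl|\xi^*_i+(-1)^id_it\bigr|\le d_iT/4\qquad(1\le i<2n).
\end{equation}

\paragraph{The game.}
For $1\le i<2n$, put $B_i=(2n-i)d_iT$. Let $\theta=\gamma_k/\sum_{j=1}^n\beta_{2j-1}$. Let $\mu_i=\theta$ for odd $i$ and $\mu_i=2\theta$ for even $i$, except that $\mu_{2k}=2\theta+1$. Set
\[
B=\max_iB_i,\qquad t_{\max}=\frac{P+B}{\gamma_1},\qquad \Xi=2\Gamma t_{\max}+2B+L,\qquad r=1+\sum_{i\ge1}\mu_i(B_i+\Xi).
\]
For a mass distribution $\x$ of total mass $r$, write
\[
\xi_i=\frac{x_i}{\mu_i}-B_i\quad(1\le i<2n),\qquad \xi_0=\xi_{2n}=0,\qquad s=\clip\Bigl(x_0-r+\sum_{i\ge1}\mu_iB_i\Bigr).
\]
The costs are
\begin{equation}\label{eq:costs}
C_0=c_0+\frac{s+\xi_1}{\Gamma},\qquad C_i=c_0+\frac{\xi_{i-1}+h_i(\xi_i)+\xi_{i+1}}{\beta_i}\quad(1\le i<2n).
\end{equation}
They have the form~\eqref{eq:path}, with nonnegative influences and with non-decreasing vertex-cost functions of at most three pieces. We take $c_0$ large enough to make these functions positive. All the data are computable in polynomial time.

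Fix an equilibrium $\x$, and write its common cost as $c_0+t$. The reference sequence $\xi^*$ is taken at this pair $(s,t)$.

\begin{lemma}\label{lem:zero}
Vertex $0$ is charged.
\end{lemma}

\begin{proof}
The inequality $C_0\ge c_0+t$ gives $\Gamma t\le P+\xi_1$. If vertex $1$ is uncharged, then $\xi_1<0$ and $t\le P/\Gamma\le t_{\max}$. If it is charged, then $\xi_1=(\Gamma-\gamma_1)t-\xi_2\le(\Gamma-\gamma_1)t+B$, and again $t\le t_{\max}$.

Every charged vertex $i\ge1$ therefore satisfies $h_i(\xi_i)\le2\Gamma t_{\max}+2B$. Since $h_i(\xi)\ge\xi-L$ for $\xi\ge0$, we get $\xi_i\le\Xi$. Hence the vertices $i\ge1$ carry a mass of at most $r-1$.
\end{proof}

\begin{lemma}\label{lem:all}
Every vertex is charged.
\end{lemma}

\begin{proof}
Suppose not, and let $i\ge1$ be the first uncharged vertex. Vertices $0,\dots,i-1$ have cost $c_0+t$. Comparing~\eqref{eq:costs} with~\eqref{eq:ref} gives $\xi_j=\xi^*_j$ successively for all $j\le i$. In particular $\xi^*_i=-B_i$, so~\eqref{eq:drift} yields
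\begin{equation}\label{eq:far}
(-1)^it\ \ge\ \bigl(2n-i-\tfrac14\bigr)T\ \ge\ \tfrac34T\ \ge\ N+1 .
\end{equation}
The inequality $C_i\ge c_0+t$ gives $\xi_{i+1}\ge\xi^*_{i+1}$.

If $i=2n-1$, this says that $0\ge y_n$. But $t\le-1$ by~\eqref{eq:far}, contradicting Proposition~\ref{prop:rec}(a).

So $i\le2n-2$. By~\eqref{eq:drift} and~\eqref{eq:far}, we have $\xi^*_{i+1}\ge d_{i+1}\bigl((-1)^it-T/4\bigr)>0$. Thus vertex $i+1$ is charged and has cost $c_0+t$. Since $\xi_i=\xi^*_i$, $\xi_{i+1}\ge\xi^*_{i+1}$ and $h_{i+1}$ is increasing, it follows that $\xi_{i+2}\le\xi^*_{i+2}$.

If $i=2n-2$, this says that $0\le y_n$. But $t\ge N+1$ by~\eqref{eq:far}, again contradicting Proposition~\ref{prop:rec}(a). If $i<2n-2$, then
\[
\xi_{i+2}\le\xi^*_{i+2}\le d_{i+2}\bigl(T/4-(-1)^it\bigr)\le-\bigl(2n-i-\tfrac12\bigr)d_{i+2}T<-B_{i+2}.
\]
This means that $x_{i+2}<0$, which is impossible.
\end{proof}

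\begin{proof}[Proof of Theorem~\ref{th:path}]
By Lemma~\ref{lem:all}, every vertex has cost $c_0+t$. Hence $\xi_i=\xi^*_i$ for all $i\le2n$, and in particular $y_n=0$. Summing the equations~\eqref{eq:ref} over odd $i$ and multiplying by $\theta$ gives $\sum_{i\ge1}\mu_i\xi_i-\xi_{2k}=\gamma_kt$. Therefore $\sum_{i\ge1}\mu_i\xi_i=y_k$. Since the total mass is $r$,
\[
s=\clip\Bigl(-\sum_{i\ge1}\mu_i\xi_i\Bigr)=\clip(-y_k).
\]
By Proposition~\ref{prop:rec}(b), the pair $(s,t)$ is a solution. It is computed from $\x$ in polynomial time and gives a trichromatic square of $\kappa$. This proves PPAD-hardness. Membership is Proposition~\ref{prop:member}.
\end{proof}

\subsection{The case of affine games on trees}

Each breakpoint of a vertex-cost function can be replaced by a pendant path with one or two affine vertices.

\begin{proof}[Proof of Theorem~\ref{th:tree}(a)]
Start from a game as in Theorem~\ref{th:path}. For each breakpoint $p\in(0,r)$ of $f_i$, define on $[0,r]$
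\[
z_p(x)=\begin{cases}[p-x]_+&\text{if the slope of $f_i$ increases at $p$,}\\ 2r+p-x-[x-p]_+&\text{if it decreases.}\end{cases}
\]
Then $f_i(x)=b_i+a_ix+\sum_pa_{i,p}z_p(x)$ with $a_{i,p}>0$. Moreover $a_i\ge0$, because $f_i$ is non-decreasing and each $z_p$ is non-increasing. In the two cases respectively, $z_p(x)$ is the value of $z$ determined by
\begin{equation}\label{eq:gadget}
z=[p-x]_+,\qquad\text{or}\qquad z=[2r+p-x-w]_+,\quad w=[r-z/2]_+ .
\end{equation}
After substituting $w$, the second system is the fixed-point equation of a contraction of ratio $\frac12$.

Let $\varepsilon>0$. In the first case, attach to $i$ a new vertex, whose mass we write as $\varepsilon z$, with cost $(z+x_i-p)/\varepsilon$. In the second case, attach a path of two new vertices, with masses $\varepsilon z$ and $\varepsilon w$ and with costs
\[
(z+w+x_i-p-2r)/\varepsilon\qquad\text{and}\qquad(w+z/2-r)/\varepsilon .
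\]
In the cost of $i$, replace each $z_p(x_i)$ by the corresponding $z$. All costs are now affine with nonnegative coefficients on the masses. Adding one constant to all of them makes the offsets positive without changing the equilibria; we ignore this constant below. The underlying graph is a tree of maximum degree at most four, and the total mass is still $r$.

Consider an equilibrium with common cost $c$. In what follows, the constants in $O(\cdot)$ are at most exponential and do not depend on $\varepsilon$, and $\varepsilon$ is exponentially small in comparison. The equilibrium conditions of the new vertices are the equations~\eqref{eq:gadget} with $\varepsilon c$ added inside each bracket. So all $z$ and $w$ are at most $3r+\varepsilon[c]_+$. Since $c$ is at most the cost of an old vertex, we get $c\le O(1+\varepsilon[c]_+)$, and hence $c\le O(1)$.

The new vertices thus carry a mass $O(\varepsilon)$. Some old vertex is therefore charged, which gives $c\ge\min_ib_i$. Hence $|\varepsilon c|=O(\varepsilon)$, and by contraction each $z$ is within $O(\varepsilon)$ of $z_p(x_i)$. It follows that the old masses and $c$ satisfy the mass and cost conditions of the original game up to $O(\varepsilon)$.

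To round, fix the set of charged old vertices, and for each $i$ a piece of $f_i$ containing $x_i$. With these choices the equilibrium conditions are linear. Consider the linear program that minimizes their largest violation. Its data have polynomial size and do not involve $\varepsilon$, so its optimum is either $0$ or at least $2^{-\mathrm{poly}}$. For a small enough $\varepsilon$ of polynomial bit length, the optimum is $0$. Solving the program then gives an exact equilibrium of the original game. Membership in PPAD is again Proposition~\ref{prop:member}.
\end{proof}

\subsection{The case of linear games on forests}

In a linear game the mass constraint can be removed by scaling. We use the following result of Del Pia and Khajavirad~\cite{DK}: a global minimizer of a rational quadratic function over a box can be computed in polynomial time if the graph of its nonzero mixed terms is a forest. Convexity is not required.

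\begin{proof}[Proof of Theorem~\ref{th:tree}(b)]
Every $\alpha_{i,i}$ is positive, since $f_i$ is positive on $(0,r]$. It suffices to find $\x\ge0$ such that $C_i(\x)\ge1$ for all $i$, with equality when $x_i>0$. Such a vector is nonzero, and scaling it to total mass $r$ gives an equilibrium.

Draw an arc from $j$ to $i\ne j$ when $\alpha_{j,i}>0$, and treat the strongly connected components in topological order. Each component is a tree whose edges carry arcs in both directions. We can therefore choose positive weights on it with $w_i\alpha_{j,i}=w_j\alpha_{i,j}$ along every edge. With the masses of earlier components fixed, the functions $w_i(C_i-1)$ are the partial derivatives of a quadratic function of the masses in this component.

Minimize that function over the box $0\le x_i\le2/\alpha_{i,i}$. No upper bound is attained at a minimizer, since the corresponding partial derivative would be positive. The first-order conditions are therefore the required ones.

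It remains to keep the bit length under control. After each component, we replace the masses found so far by a basic feasible solution of the linear system
\[
x_i\ge0,\ \ C_i=1\quad(i\text{ currently charged}),\qquad x_i=0,\ \ C_i\ge1\quad(i\text{ currently uncharged}),
\]
restricted to the vertices already treated. This system involves only the original data, so the solution has polynomial size.
\end{proof}

In particular, for every rational $\alpha\ge0$, the $\alpha$-uniform games on paths studied in~\cite{ACL} can be solved in polynomial time.

\end{document}
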